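\documentclass[preprint,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pf}{{\it Proof.} }
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}

\begin{document}

\title{A Shannon--Hartley law for the information flow that linear proxies of subnetworks cannot recover}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Large subsystems are routinely replaced by a few proxies before their causal interaction is analyzed. Liang has found numerically that averages and leading principal components can misrepresent the bulk information flow. We determine how far a better choice of proxies can repair this failure. Consider stationary linear stochastic networks made of two subsystems, with $q$ links between them, bandwidth $W$, and noises whose cross-correlation is at most $\delta<1$. The noise intensities are bounded below, and the drift is bounded by a sufficiently large constant. Each subsystem is reduced to $k$ linear proxies, chosen with full knowledge of the network. We prove that the worst-case error in the two flows, over networks of all sizes, is at least $qW\log(1+\gamma)$ for every $k$, where $\gamma=\delta^2/(1-\delta^2)$, and that it tends to exactly this value as $k\to\infty$. We also construct two nearest-neighbor chains of $n$ nodes, with locally correlated noise and a single one-way link, whose true flows are of order one in one direction and zero in the other. For any $k$ linear proxies of these chains, the two absolute flows differ by only $O(k/n)$. The same occurs with independent noises when the chains are embedded in a suitable, fully observed parental network.
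\end{abstract}

\maketitle

\section{Introduction}

A brain region or an ocean basin has far more degrees of freedom than an analyst wishes to carry. Before asking which of two such subsystems drives the other, one usually condenses each of them into a few time series, or proxies: a regional mean, a climate index, some principal components (PCs). The practice seems particularly safe when the subsystems communicate through only a few links, for then very little should need to be retained. Is this so? Can the causal interaction through a few links always be recovered from a few well-chosen proxies?

The question has a precise meaning in the theory of information flow \cite{LK2005,Liang2014,Liang2016}. In \cite{Liang2021}, Liang derived the bulk information flow between two subsystems, together with its estimator for linear systems, and compared it with the flows between proxies. In his six-node experiment, with at most one link in each direction, the averages gave wrong results. The first PCs succeeded under one-way coupling and failed under mutual coupling. The theory has since been supplied with a significance test \cite{HL2026a}, and extended to infinite dimensions, where the computations are carried out on truncated sets of modes \cite{HL2026b}.

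One may hope that the fault lies with these particular proxies. Related work on causal discovery identifies failures of specific aggregation maps, and proposes to tune the map until it passes consistency checks \cite{Wahl2023,Ninad2025}. For linear time series it is also known that a macro-variable for the cause can be matched to one for the effect \cite{Janzing2018}. To our knowledge, however, no lower bound on the error in the information flow has been available that holds for all linear proxies, nor any guarantee for the best ones.

The objective of this study is to supply both. We consider stationary linear networks consisting of two subsystems, with bounded drift and nondegenerate noise. Let $q$ be the number of links between the subsystems, $W$ their bandwidth, and $\delta$ the largest correlation between their noises; precise definitions are given in section~\ref{sect:proxy}. Let $\mathcal E_k$ be the error of the best $k$ linear proxies on the worst such network, of any size. If the bound on the drift exceeds an explicit threshold, we find
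\begin{equation}\label{eq:law}
\lim_{k\to\infty}\mathcal E_k=qW\log(1+\gamma),\qquad \gamma=\frac{\delta^2}{1-\delta^2}.
\end{equation}
Here $\gamma$ is the signal-to-noise ratio that corresponds to a correlation $\delta$. The right hand side thus has the form of the Shannon--Hartley capacity \cite{Shannon1949} of $q$ channels. With independent noises it vanishes, and any given accuracy is reached by a number of proxies that does not depend on the size of the network. With correlated noises, a definite amount of flow can escape every low-dimensional linear description.

The flows between proxies are derived in section~\ref{sect:proxy}. Section~\ref{sect:law} proves (\ref{eq:law}), first the lower bound and then its attainment. In section~\ref{sect:validation} the phenomenon is exhibited in exactly solvable networks with only local connections. Section~\ref{sect:summary} collects the results and their limitations.

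\section{Information flow between the proxies of two subsystems}\label{sect:proxy}

Consider two subsystems $A$ and $B$, with state vectors $x$ and $y$, governed by
\begin{equation}\label{eq:gov}
\frac{d}{dt}\begin{pmatrix}x\\y\end{pmatrix}
=L\begin{pmatrix}x\\y\end{pmatrix}+G^{1/2}\dot w,\qquad
L=\mat{L_{AA}}{L_{AB}}{L_{BA}}{L_{BB}},
\end{equation}
where $w$ is a standard vector Wiener process, $L$ is stable, and $G$ is positive definite. The system is in its stationary Gaussian state, whose covariance $\Sigma$ solves
\begin{equation}\label{eq:lyap}
L\Sigma+\Sigma L^T=-G.
\end{equation}
Conversely, by Lyapunov's theorem, if (\ref{eq:lyap}) holds with $\Sigma$ and $G$ positive definite, then $L$ is stable and $\Sigma$ is the stationary covariance. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the sum of the singular values. Logarithms are natural.

The bulk flows of \cite[Theorem III.1]{Liang2021}, in the trace form used in \cite{HL2026a}, are
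\begin{equation}\label{eq:bulk}
T_{A\to B}=\tr(L_{BA}\Sigma_{AB}\Sigma_{BB}^{-1}),\qquad
T_{B\to A}=\tr(L_{AB}\Sigma_{BA}\Sigma_{AA}^{-1}).
\end{equation}
They are invariant under invertible linear transformations within each subsystem. Until section~\ref{sect:validation} we therefore use standardized coordinates, in which
\[
\Sigma=\mat{I}{R}{R^T}{I},\qquad \|R\|<1.
\]
A linear model fitted to $A$ alone then has the drift matrix $M_A=L_{AA}+L_{AB}R^T$, and likewise $M_B=L_{BB}+L_{BA}R$. Denote their skew-symmetric parts by $J_A$ and $J_B$. The frequencies of the modes of $M_A$, in cycles per unit time, are at most $\|J_A\|/2\pi$. This value is attained when the damping is uniform, i.e., when $M_A-J_A$ is a multiple of $I$.

Fix an integer $q\ge1$, numbers $W,\lambda,\Lambda>0$, and $0\le\delta<1$. Let $\mathcal C$ be the class of all the networks (\ref{eq:gov}), of any dimensions, with the following properties:
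\begin{itemize}
\item[(i)] {\it Links:} $\rank L_{AB}+\rank L_{BA}\le q$. This holds whenever at most $q$ directed edges join the two subsystems.
\item[(ii)] {\it Bandwidth:} $\|J_A\|,\|J_B\|\le2\pi W$.
\item[(iii)] {\it Noise correlation:} $|a^TG_{AB}b|\le\delta\,(a^TG_{AA}a)^{1/2}(b^TG_{BB}b)^{1/2}$ for all $a,b$.
\item[(iv)] {\it Regularity:} $\|L\|\le\Lambda$, and $G_{AA},G_{BB}\succeq2\lambda I$.
\end{itemize}
Throughout, $\gamma=\delta^2/(1-\delta^2)$, and $\ell=\log(1+\gamma)=-\log(1-\delta^2)$.

By $k$ {\it proxies} we mean vectors $u=u(x)$ and $v=v(y)$, each with at most $k$ components, zero mean, and a nonsingular covariance. They are linear functions unless stated to be polynomials. The flows $T_{u\to v}$ and $T_{v\to u}$ are what the estimator of \cite{Liang2021} returns for the series $(u,v)$, in the limit of an infinite record and a vanishing time step. That is, the Ito drift $(\dot u,\dot v)$ is regressed linearly on $(u,v)$, and the coefficients are inserted in (\ref{eq:bulk}) along with the covariance of $(u,v)$. An empty proxy gives zero flows. Define
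\begin{equation}
\err(u,v)=|T_{u\to v}-T_{A\to B}|+|T_{v\to u}-T_{B\to A}|,\qquad
\mathcal E_k=\sup_{\mathcal C}\ \inf_{u,v}\ \err(u,v),
\end{equation}
where the infimum is over $k$ linear proxies. Note that the proxies may depend on the network in any way, and that no sampling error is involved.

To evaluate the flows, bring $u$ and $v$ to Hotelling's canonical form \cite{Hotelling1936}. All the components then have unit variance, and the only correlations are $r_i=E(u_iv_i)\ge0$. The maximal correlation between square integrable functions of two jointly Gaussian vectors is attained by linear functions \cite{KR1960}. So $r_i\le\|R\|$, even for polynomial proxies. The regression coefficient of $\dot v_i$ on $u_i$ is $E[\dot v_i(u_i-r_iv_i)]/(1-r_i^2)$, and hence
\begin{equation}\label{eq:proxy}
T_{u\to v}=\sum_i\frac{r_i\,E[\dot v_i(u_i-r_iv_i)]}{1-r_i^2},\qquad
T_{v\to u}=\sum_i\frac{r_i\,E[\dot u_i(v_i-r_iu_i)]}{1-r_i^2}.
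\end{equation}
Put $\mathcal G(f,g)=E[\nabla f^TG\nabla g]$. By Ito's formula and stationarity, $E(\dot fg)+E(f\dot g)=-\mathcal G(f,g)$. Adding the two flows, we get
\begin{equation}\label{eq:sum}
T_{u\to v}+T_{v\to u}=\sum_i\frac{r_i}{1-r_i^2}
\left[\frac{r_i}{2}\big(\mathcal G(u_i,u_i)+\mathcal G(v_i,v_i)\big)-\mathcal G(u_i,v_i)\right].
\end{equation}
The right hand side is determined by $\Sigma$ and $G$ alone. This is what will allow us to constrain all the proxies at once.

Now apply these formulas to the canonical pairs of the subsystems themselves. Let $R=\sum_i\rho_ia_ib_i^T$ be a singular value decomposition, with $\rho_1\ge\rho_2\ge\dots\ge0$, and set
\[
\xi_i=a_i^Tx,\qquad \eta_i=b_i^Ty,\qquad
\alpha_i=b_i^TL_{BA}a_i,\qquad \beta_i=a_i^TL_{AB}b_i.
\]
The residual $\xi_i-\rho_i\eta_i$ is uncorrelated with $y$, and its covariance with $x$ is $(1-\rho_i^2)a_i$. Thus (\ref{eq:proxy}) gives $T_{\xi_i\to\eta_i}=\rho_i\alpha_i$, and similarly $T_{\eta_i\to\xi_i}=\rho_i\beta_i$. These add up to $\tr(L_{BA}R)$ and $\tr(L_{AB}R^T)$, the two bulk flows.

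For a network in $\mathcal C$, the numbers $c_i=|\alpha_i|+|\beta_i|$ satisfy $\sum_ic_i\le\|L_{BA}\|_*+\|L_{AB}\|_*\le q\Lambda$. If $\rho_i>\delta$, then by (iii) and (iv) the bracket in (\ref{eq:sum}) for the pair $(\xi_i,\eta_i)$ is at least $2\lambda(\rho_i-\delta)$. Therefore
\begin{equation}\label{eq:ci}
c_i\ \ge\ 2\lambda\,\frac{\rho_i-\delta}{1-\rho_i^2}\ \ge\ \lambda\,\frac{\rho_i^2-\delta^2}{1-\rho_i^2}
\qquad(\rho_i>\delta).
\end{equation}
When $\delta=0$, this gives $\rho_k\le(2\lambda k)^{-1}\sum_{i\le k}c_i$. The error of the leading $k$ pairs is at most $\rho_k\sum_{i>k}c_i$, and the product of the two partial sums is at most $(q\Lambda)^2/4$. We have arrived at the following.

\begin{theorem}\label{thm:canon}
Each bulk flow is the sum of the componentwise flows between the canonical pairs:
\[
T_{A\to B}=\sum_iT_{\xi_i\to\eta_i},\qquad T_{B\to A}=\sum_iT_{\eta_i\to\xi_i}.
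\]
For a network in $\mathcal C$,
\begin{equation}\label{eq:outlier}
\sum_{i:\,\rho_i>\delta}\left(\frac{1-\delta^2}{1-\rho_i^2}-1\right)\le\frac{q\Lambda}{\lambda}.
\end{equation}
If, moreover, $\delta=0$, the leading $k$ canonical pairs have an error of at most $q^2\Lambda^2/(8\lambda k)$.
\end{theorem}

\section{The unrecoverable information flow}\label{sect:law}

\subsection{A lower bound for all the proxies}

By (\ref{eq:sum}), the two flows between linear proxies cancel if $G$ is proportional to $\Sigma$. We look for a network in which $G$ departs from this case very slightly, but in very many directions, although the coupling has rank one.

Take an integer $N\ge W/\lambda$, and put $c=2W\delta/N$. Define the $N\times N$ matrices
\[
R=\operatorname{diag}(\delta i/N)_{i=1}^N,\qquad
J_{ij}=\frac{2W}{i-j}\ \ (i\ne j),\quad J_{ii}=0,\qquad
C=c\,{\bf 1}{\bf 1}^T(I-R^2)^{-1},
\]
where ${\bf 1}$ is the vector of ones. Hilbert's inequality states that the matrix with off-diagonal entries $1/(i-j)$ and zero diagonal has norm at most $\pi$ (see \cite{MV1974}). So $\|J\|\le2\pi W$. Entry by entry,
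\begin{equation}\label{eq:CM}
RJ-JR=c\,({\bf 1}{\bf 1}^T-I).
\end{equation}
Pairs of this kind are familiar from the Calogero--Moser system \cite{KKS1978}. Now let
\begin{equation}\label{eq:example}
L=-\lambda I+\mat{J}{0}{C}{J-CR},\qquad \Sigma=\mat IRRI .
\end{equation}
Multiplying out, and then using (\ref{eq:CM}) in (\ref{eq:lyap}), we obtain
\begin{equation}\label{eq:G}
L\Sigma=-\lambda\Sigma+\mat{J}{JR}{c{\bf 1}{\bf 1}^T+JR}{J},\qquad
G=2\lambda\Sigma-c\mat0II0 .
\end{equation}
Here $G_{AA}=G_{BB}=2\lambda I$. The block $G_{AB}$ is diagonal, and its entries $2\delta(\lambda i-W)/N$ do not exceed $2\lambda\delta$ in absolute value. So $G$ is positive definite and (iii) holds. As $M_A=M_B=J-\lambda I$, (ii) holds. Finally $\|C\|\le2W\delta/(1-\delta^2)$, so that
\begin{equation}\label{eq:Lambda0}
\|L\|\le\Lambda_0:=\lambda+2\pi W+\frac{4W\delta}{1-\delta^2}.
\end{equation}
Since $C$ has rank at most one, orthogonal transformations within the two subsystems turn it into a single edge.

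Take $q$ independent copies of this network, and group their driving parts into $A$ and their driven parts into $B$. Then $T_{B\to A}=0$, whereas
\[
T_{A\to B}=q\tr(CR)=2qW\,\frac{\delta}{N}\sum_{i=1}^N\frac{\delta i/N}{1-(\delta i/N)^2}
\ \ge\ 2qW\int_0^\delta\frac{\rho\,d\rho}{1-\rho^2}=qW\ell ,
\]
because the integrand is increasing.

Insert (\ref{eq:G}) in (\ref{eq:sum}), which is linear in $G$. For linear proxies, the part $2\lambda\Sigma$ contributes nothing. The other part contributes
\begin{equation}\label{eq:rest}
c\sum_i\frac{r_i}{1-r_i^2}\,E[\nabla_xu_i\cdot\nabla_yv_i].
\end{equation}
The gradients are unit vectors and $r_i\le\delta$. So this is at most $kc\delta/(1-\delta^2)=2W\gamma k/N$ in absolute value.

For polynomial proxies, compare with the {\it uncoupled twin}, $L=-\lambda I$, $G=2\lambda\Sigma$. It has the same stationary distribution, and zero bulk flows. For the same proxies, the sums (\ref{eq:sum}) in the two networks differ by exactly (\ref{eq:rest}). An expansion in Hermite polynomials shows that $E|\nabla f|^2\le d$ for a polynomial $f$ of degree at most $d$ and unit variance in a standard Gaussian vector. The difference is hence at most $2W\gamma kd/N$. The triangle inequality now yields the following theorem.

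\begin{theorem}\label{thm:lower}
Let $\Lambda\ge\Lambda_0$ and $N\ge W/\lambda$. The class $\mathcal C$ contains a one-way network, with $qN$ nodes in each subsystem, such that $T_{B\to A}=0$ and $T_{A\to B}\ge qW\log(1+\gamma)$, while all $k$ linear proxies satisfy
\[
|T_{u\to v}+T_{v\to u}|\le\frac{2W\gamma k}{N},\qquad
\err(u,v)\ge qW\log(1+\gamma)-\frac{2W\gamma k}{N}.
\]
For any $k$ polynomial proxies of degree at most $d$, the errors on this network and on its uncoupled twin add up to at least $qW\log(1+\gamma)-2W\gamma kd/N$.
\end{theorem}

The last statement covers every method that selects polynomial proxies from the stationary distribution, as such a method makes the same choice for both networks. Letting $N\to\infty$ in the first statement gives $\mathcal E_k\ge qW\ell$ for every $k$. The rest of this section shows that the constant cannot be raised, even with mutual coupling.

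\subsection{Reduction of the error to a trace}

Fix any network, and write $M=M_A$ and $K=I-RR^T$. The matrix $K$ is the covariance of $x$ given $y$. For a subspace $U$ of the state space of $A$, let $P$ be the orthogonal projector onto $U$. Let $K_U^{-1}$ be the inverse of $PKP$ on $U$, extended by zero on $U^\perp$. As proxies, take the coordinates of $x$ along $U$ and those of $y$ along $R^TU$.

Choose an orthonormal eigenbasis $p_i$ of $PKP$ in $U$. The eigenvalues are $1-r_i^2$, with $r_i=|R^Tp_i|$, and the canonical pairs of the proxies are given by $u_i=p_i^Tx$ and $r_iv_i=p_i^TRy$. Indices with $r_i=0$ contribute zero to all the sums below.

The residual $u_i-r_iv_i$ is uncorrelated with $y$, and has covariance $Kp_i$ with $x$. For the opposite direction, write the drift of $x$ as $Mx+L_{AB}(y-R^Tx)$. The variable $r_i(v_i-r_iu_i)$ has covariance $(1-r_i^2)p_i-Kp_i$ with $x$, and covariance $R^TKp_i$ with $y-R^Tx$. So (\ref{eq:proxy}) becomes
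\begin{equation}\label{eq:TU}
T_{u\to v}=\tr(RL_{BA}KK_U^{-1}),\qquad
T_{v\to u}=\tr(K_U^{-1}L_{AB}R^TK)+\Psi(U),
\end{equation}
where
\begin{equation}\label{eq:Psi}
\Psi(U)=\tr\big[M(P-KK_U^{-1})\big].
\end{equation}
Suppose that $U$ contains the subspace
\[
Z=\range(L_{BA}^T)+\range(K^{-1}L_{AB}),
\]
whose dimension is at most $q$ under (i). Then $L_{BA}KK_U^{-1}=L_{BA}$, and $K_U^{-1}L_{AB}=K^{-1}L_{AB}$. The two explicit traces in (\ref{eq:TU}) reduce to the bulk flows, and
\begin{equation}\label{eq:errPsi}
\err(u,v)=|\Psi(U)|\qquad\text{whenever }U\supset Z.
\end{equation}
Two properties follow directly from (\ref{eq:Psi}). First, $\Psi$ vanishes on the invariant subspaces of $K$. Second, $\Psi(U+U')=\Psi(U)+\Psi(U')$ if $U'$ is orthogonal to both $U$ and $KU$.

\subsection{A greedy choice of subspace}

On a narrow spectral band of $K$, the quantity (\ref{eq:Psi}) is nearly proportional to the trace in the next lemma, which is the source of the sharp constant. The lemma is a finite-dimensional relative of the commutator estimates of Kato, Berger and Shaw, and Voiculescu \cite{Kato1968,BS1973,Voiculescu1979}; see also \cite{AS2015}. None of these is needed in the proof, which uses an adaptive version of the Lanczos process.

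\begin{lemma}\label{lem:greedy}
Let $H$ be a real symmetric matrix with $\|H\|\le1$, and $Z$ a subspace of dimension at most $q$. Let $M=\mu I+J+S'+S''$ be real, where $J$ is skew-symmetric, $\|J\|\le2\pi W$, $\|S'\|\le\omega$, and $\|S''\|_*\le\chi$. Let $m\ge1$ be an integer, and $d=m+q$. Then there is a subspace $U\supset Z$ of dimension at most $d$, with projector $P$, such that $D=(I-P)HP$ has rank at most $q$, and
\[
|\tr(MD)|\le q\beta,\qquad
\beta=\frac12\,(ed^2)^{q/m}\cdot\frac{(4W+\omega)d+\chi}{m}.
\]
\end{lemma}

\pf Start with $U_0=Z$. Suppose that $U_{j-1}$ has been constructed, and that its matrix $D$ has rank at most $q$. If $|\tr(MD)|\le q\beta$, stop. Otherwise expand the trace in an orthonormal basis of $(\ker D)^\perp\subset U_{j-1}$. This gives a unit vector $p_j\perp\ker D$ with $|p_j^TMDp_j|>\beta$. Write $Dp_j=\pm t_jp_j'$, where $t_j>0$ and $p_j'$ is a unit vector orthogonal to $U_{j-1}$. Choose the sign so that $s_j=p_j^TMp_j'>0$. Then
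\begin{equation}\label{eq:ts}
t_js_j>\beta .
\end{equation}
Set $U_j=U_{j-1}+\R p_j'$, so that $Hp_j\in U_j$.

The rank of $D$ is the codimension of $\{p\in U:Hp\in U\}$ in $U$. On passing to $U_j$, this subspace retains its former elements and gains $p_j$. So the rank does not increase. Besides, $p_j$ lies in the kernel of every later $D$. It follows that the $p_j$ are orthonormal, as are the $p_j'$.

Suppose that $m$ steps are made. We work in $U_m$, whose dimension $d'$ lies between $m$ and $d$, and bound the $s_j$ and the $t_j$ separately.

The matrix $V=\sum_jp_j'p_j^T$ is a contraction. It is nilpotent, since $V^T$ maps $U_j$ into $U_{j-1}$ and annihilates $U_0$. Its Poisson kernel
\[
\Xi_\theta=I+\sum_{l\ge1}\big(e^{-il\theta}V^l+e^{il\theta}(V^T)^l\big)
=(I-e^{-i\theta}V)^{-1}(I-VV^T)(I-e^{i\theta}V^T)^{-1}
\]
is therefore positive semidefinite, with trace $d'$. From
\[
\frac{V-V^T}{2}=\frac{i}{2\pi}\int_0^{2\pi}\sin\theta\;\Xi_\theta\,d\theta
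\]
we get $\|(V-V^T)/2\|_*\le2d/\pi$, and hence $|\tr(JV)|\le4Wd$. As $\tr V=0$,
\begin{equation}\label{eq:s}
\sum_js_j=\tr(MV)\le(4W+\omega)d+\chi .
\end{equation}

Next, for every complex $z$, the $m\times m$ matrix with entries $p_i'^T(H-zI)p_j$ is triangular, with diagonal $\pm t_j$. Let $h_1,\dots,h_{d'}\in[-1,1]$ be the eigenvalues of the compression of $H$ to $U_m$. The modulus $\prod_jt_j$ of the determinant is at most the product of the $m$ largest singular values $|h_l-z|$. Take $z=(\zeta+\zeta^{-1})/2$, with $|\zeta|=e^{1/d}$. For real $\phi$,
\[
|\cos\phi-z|=\frac{|\zeta-e^{i\phi}|\,|\zeta-e^{-i\phi}|}{2|\zeta|}.
\]
This is at least $\cosh(1/d)-1\ge1/(2d^2)$, and the mean of its logarithm over $\arg\zeta$ is $1/d-\log2$. We apply the first fact to the $d'-m$ omitted factors, and then average:
\begin{equation}\label{eq:t}
\sum_j\log t_j\le d'\Big(\frac1d-\log2\Big)+(d'-m)\log(2d^2)\le-m\log2+q\log(ed^2).
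\end{equation}
By (\ref{eq:s}), (\ref{eq:t}), and the inequality of arithmetic and geometric means, $(\prod_jt_js_j)^{1/m}\le\beta$. This contradicts (\ref{eq:ts}), so the process stops earlier. $\square$

\subsection{Attainment of the bound}

Fix a network in $\mathcal C$, and $0<h\le1$. The constants in $O(\cdot)$ will depend only on $q,W,\delta,\lambda,\Lambda$. We shall find a subspace $U\supset Z$ with
\begin{equation}\label{eq:goal}
\dim U=O(h^{-5/2}),\qquad |\Psi(U)|\le qW\ell+O(\sqrt h).
\end{equation}
The remaining difficulty is the symmetric part of $M$, which the bandwidth does not control. It turns out that either the error can be removed altogether, or this part is nearly scalar on most spectral bands of $K$, up to a matrix of rank $O(1/h)$.

We have $\|M\|\le2\Lambda$, and $\|K^{-1}\|=O(1)$ by (\ref{eq:outlier}). So $|\Psi(Z)|\le n_0h$ for some positive integer $n_0=O(1/h)$. Put $n_1=2(q+n_0)$, and for a unit vector $p$ let
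\[
\psi(p)=\Psi(\R p)=p^TMp-\frac{p^TMKp}{p^TKp}.
\]

{\it Case 1.} Suppose that every subspace of codimension at most $n_1$ contains a unit vector with $\psi\ge h$, and another with $\psi\le-h$. By continuity, it contains one with $\psi=-\Psi(Z)/n_0$. Starting from $U=Z$, adjoin such a vector from $(U+KU)^\perp$, and do so $n_0$ times. By additivity the result has $\Psi(U)=0$, and (\ref{eq:goal}) holds.

{\it Case 2.} Otherwise there are a sign $\sigma$ and a subspace $Y$ of codimension at most $n_1$, possibly zero, such that $\sigma\psi<h$ on the unit vectors of $Y$. Let $E_\nu$ be the spectral subspace of $K$ for the band $(e^{-\nu h},e^{-(\nu-1)h}]$, where $1\le\nu\le\nu_*=\lceil\ell/h\rceil+1$. Let $E_\infty$ be the spectral subspace of the remaining eigenvalues. These are at most $e^{-\ell-h}$, so $\dim E_\infty\le q\Lambda/(\lambda h)$ by (\ref{eq:outlier}).

Put $Y_\nu=Y\cap E_\nu$. Let $[\mu_\nu^-,\mu_\nu^+]$ be the range of $\sigma p^TMp$ on the unit vectors of $Y_\nu$, and $\omega_\nu$ its length, with $\omega_\nu=0$ if $Y_\nu=\{0\}$. We claim that
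\begin{equation}\label{eq:osc}
\sum_\nu\omega_\nu=O(h^{-1/2}).
\end{equation}
Take unit vectors $p\in Y_\nu$ and $p'\in Y_{\nu'}$, with $\nu'-\nu\ge\Delta:=\lceil h^{-1/2}\rceil+1$. Write $\kappa=p^TKp$ and $\mu=p^TMp$, and define $\kappa',\mu'$ likewise. Then $|Kp-\kappa p|\le(e^h-1)\kappa$, the same holds for $p'$, and $\kappa/\kappa'\ge e^{\sqrt h}$. Since $p^Tp'=p^TKp'=0$, the cross terms cancel in
\[
\psi\Big(\frac{p+p'}{\sqrt2}\Big)+\psi\Big(\frac{p-p'}{\sqrt2}\Big)
=\frac{\kappa-\kappa'}{\kappa+\kappa'}\,(\mu'-\mu)+O(h).
\]
The fraction is at least $\tanh(\sqrt h/2)$, and $\sigma$ times the left hand side is less than $2h$. Hence $\mu_{\nu'}^+\le\mu_\nu^-+O(\sqrt h)$, i.e.,
\[
\omega_{\nu'}\le\mu_\nu^--\mu_{\nu'}^-+O(\sqrt h).
\]
Sum this over the successive indices with $Y_\nu\ne\{0\}$ in one residue class modulo $\Delta$. The differences telescope to $O(1)$, and the first $\omega_\nu$ of the class is also $O(1)$. All the classes together give $O(\Delta+\nu_*\sqrt h)$, which proves (\ref{eq:osc}).

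Now compress $M$ to $E_\nu$. The skew-symmetric part of the compression $M_\nu$ has norm at most $2\pi W$. Call the symmetric part $S$. Let $Q$ be the projector onto $Y_\nu$, and $\mu$ a value of $p^TMp$ on its unit vectors (zero if there are none). Then
\[
S=\mu I+S'+S'',\qquad S'=Q(S-\mu I)Q,\qquad \|S'\|\le\omega_\nu .
\]
As $Y_\nu$ has codimension at most $n_1$ in $E_\nu$, the remainder $S''$ has rank at most $2n_1$. So $\|S''\|_*=O(1/h)$.

On $E_\nu$, the matrix $K$ is a positive multiple of $I+\tau H$, with $\|H\|\le1$ and $\tau=\tanh(h/2)\le h/2$. Apply Lemma~\ref{lem:greedy} to $H$, $M_\nu$, and the projection of $Z$ on $E_\nu$, with $m=\lceil h^{-3/2}\rceil$. It yields a subspace $U_\nu\subset E_\nu$ of dimension $O(h^{-3/2})$, for which
\[
|\tr(M_\nu D)|\le\frac q2\,(4W+\omega_\nu)+O(\sqrt h).
\]
For this subspace, $P-KK_{U_\nu}^{-1}=-\tau D(I+\tau PHP)^{-1}$, and $\|D\|_*\le q$. Therefore
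\[
|\Psi(U_\nu)|\le\tau|\tr(M_\nu D)|+O(h^2)\le qWh+O(h\omega_\nu+h^{3/2}).
\]
The subspace $U=E_\infty\oplus U_1\oplus\dots\oplus U_{\nu_*}$ contains $Z$, and has dimension $O(h^{-5/2})$. By additivity, $\Psi(U)=\sum_\nu\Psi(U_\nu)$. Since $\nu_*h\le\ell+2h$, (\ref{eq:goal}) follows from (\ref{eq:osc}).

For large $k$, take $h$ to be a suitable constant times $k^{-2/5}$, and use (\ref{eq:errPsi}). For bounded $k$, the leading canonical pair has an error of at most $q\Lambda$. Together with Theorem~\ref{thm:lower}, this establishes the main result.

\begin{theorem}\label{thm:main}
Let $\mathcal C$ be the class defined by (i)--(iv), with $\Lambda\ge\Lambda_0$ as in (\ref{eq:Lambda0}). For every $k\ge1$, the worst-case error of the best $k$ linear proxies satisfies, in nats per unit time,
\[
qW\log(1+\gamma)\ \le\ \mathcal E_k\ \le\ qW\log(1+\gamma)+C_0\,k^{-1/5},
\]
where $\gamma=\delta^2/(1-\delta^2)$, and $C_0$ depends only on $q,W,\delta,\lambda,\Lambda$. The upper bound holds for every $\Lambda>0$.
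\end{theorem}

\section{Validation}\label{sect:validation}

The extremal network (\ref{eq:example}) is densely wired within each subsystem, and its noises are correlated. We now check, by exact calculation, that the failure of the proxies persists with local wiring. Inside a parental system, it also persists with independent noises.

\subsection{Two chains with a one-way link}

Let $n\ge2$ and $0<\varepsilon<1$. Put $\theta_j=\sqrt{1-j/n}$ for $1\le j\le n$, and $\theta_0=0$. Consider, for $j=1,\dots,n$,
\begin{equation}\label{eq:chain}
\begin{aligned}
A:\quad dx_j/dt&=-x_j+\theta_{j-1}x_{j-1}-\theta_jx_{j+1}+\text{noise},\\
B:\quad dy_j/dt&=-y_j+\theta_{j-1}y_{j-1}-\theta_jy_{j+1}+\varepsilon x_1\,1_{\{j=1\}}+\text{noise}.
\end{aligned}
\end{equation}
Each chain describes damped advection at a slowly varying speed. The only link between them goes from $x_1$ to $y_1$, as in the one-way experiment of \cite{Liang2021}.

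Let $S$ be the weighted shift, $Se_j=\theta_je_{j+1}$. Up to scale and ordering, it is a ladder operator of the truncated harmonic oscillator, and $S^TS-SS^T=e_1e_1^T-I/n$. (Commutators equal to this matrix are studied, for another purpose, in \cite{AS2015}.) With $J=S-S^T$ and $F=I+\frac\varepsilon2(S+S^T)$, we have $\|F-I\|\le\varepsilon$ and $FJ-JF=\varepsilon(e_1e_1^T-I/n)$. The drift matrix of (\ref{eq:chain}) hence obeys
\[
L=\mat{J-I}{0}{\varepsilon e_1e_1^T}{J-I},\qquad
\Theta^{-1}L\Theta=\mat{J-I}{0}{(\varepsilon/n)I}{J-I},\qquad
\Theta=\mat I0FI .
\]
So (\ref{eq:lyap}) holds with
\begin{equation}\label{eq:chainG}
\Sigma=\Theta\Theta^T=\mat IFF{I+F^2},\qquad
G=2\Sigma-\frac\varepsilon n\mat0II{2F}.
\end{equation}
We take this $G$ as the noise covariance. It is positive definite, because $\Theta^{-1}G\Theta^{-T}$ has the eigenvalues $2\pm\varepsilon/n$. It correlates only sites at distance two or less. Since $f/(1+f^2)\ge(1-\varepsilon^2)/2$ for $|f-1|\le\varepsilon$, (\ref{eq:bulk}) gives
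\begin{equation}\label{eq:chainT}
T_{B\to A}=0,\qquad
T_{A\to B}=\varepsilon\,e_1^TF(I+F^2)^{-1}e_1\ge\frac\varepsilon2(1-\varepsilon^2).
\end{equation}

Take any linear proxies, and let $u_i=a^Tx$, $v_i=b^Ty$ be one of their canonical pairs. Then $|a|=1$, $|b|^2+|Fb|^2=1$, and $r=a^TFb\le|Fb|$, whence $r/\sqrt{1-r^2}\le|Fb|/|b|$. The contribution of the pair to (\ref{eq:sum}) is
\[
\frac\varepsilon n\,\frac{r}{1-r^2}\,(a^Tb-r\,b^TFb)
=\frac\varepsilon n\,\frac{r}{1-r^2}\,E\big[(u_i-rv_i)\,b^Tx\big].
\]
Let $\phi$ be the angle between $b$ and $Fb$. It is acute, with $\sin\phi\le\varepsilon$. As $u_i-rv_i$ is uncorrelated with $v_i$, we may replace $b^Tx$ by its residual after regression on $v_i$, whose variance is $|b|^2(1-|Fb|^2\cos^2\phi)$. By the Cauchy--Schwarz inequality, the contribution is in absolute value at most
\[
\frac\varepsilon n\,|Fb|\sqrt{1-|Fb|^2\cos^2\phi}\ \le\ \frac{\varepsilon}{2n\cos\phi}\ \le\ \frac{\varepsilon}{2n\sqrt{1-\varepsilon^2}}.
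\]
In view of (\ref{eq:chainT}), each pair accounts for little more than a fraction $1/n$ of the true flow when $\varepsilon$ is small.

This fraction can always be recovered. Indeed, take any network with $n$ nodes in each subsystem and $L_{AB}=0$. Standardize it, and use the proxies of (\ref{eq:TU}) with $A$ and $B$ interchanged. They are indexed by the $k$-dimensional subspaces $U$ of the state space of $B$. All of them have $T_{v\to u}=0$, and $T_{u\to v}$ is continuous in $U$. By Theorem~\ref{thm:canon}, its mean over the $\binom nk$ subspaces spanned by canonical vectors is $(k/n)T_{A\to B}$. The Grassmannian is connected, so this value is attained. We thus have the following theorem.

\begin{theorem}\label{thm:chain}
Let $1\le k\le n$. For the chains (\ref{eq:chain})--(\ref{eq:chainG}), whose bulk flows are given by (\ref{eq:chainT}), all $k$ linear proxies satisfy
\begin{equation}\label{eq:balance}
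\big|\,|T_{u\to v}|-|T_{v\to u}|\,\big|\le|T_{u\to v}+T_{v\to u}|
\le\frac{\varepsilon k}{2n\sqrt{1-\varepsilon^2}}
\le(1-\varepsilon^2)^{-3/2}\,\frac kn\,T_{A\to B}.
\end{equation}
On the other hand, every network (\ref{eq:gov}) with $n$ nodes in each subsystem and $L_{AB}=0$ has $k$ linear proxies with $T_{v\to u}=0$ and $T_{u\to v}=(k/n)T_{A\to B}$. Over such networks with $T_{A\to B}\ne0$, the supremum of $\inf_{u,v}\err(u,v)/|T_{A\to B}|$ is exactly $1-k/n$.
\end{theorem}

The last assertion follows on letting $\varepsilon\to0$. For a concrete case, take $\varepsilon=1/2$ and a million nodes in each chain. The true flows are at least $3/16$ in one direction and zero in the other. However one chooses a thousand linear proxies for each chain, the two absolute flows between them differ by less than $0.0003$.

The example has a vector autoregressive counterpart, with transition matrix $\Phi=(L+I)/4$ and innovation covariance $\Sigma-\Phi\Sigma\Phi^T$. The latter is positive definite, as $\|\Theta^{-1}\Phi\Theta\|<1$. With a unit time step, the estimator sees the drift $\Phi-I=L/4-3I/4$. A multiple of $I$ contributes nothing to the flows between linear proxies, or to the bulk flows. So all of them are simply divided by four.

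\subsection{Independent noises in a parental system}

Now embed the chains in a network with $2n$ further nodes $z$. With $L$ and $\Sigma$ as above, let the covariance and the drift of the whole network be
\[
\tilde\Sigma=\mat{\Sigma}{\Sigma}{\Sigma}{2\Sigma},\qquad
\tilde L=\mat{-\frac12I}{-(I+L\Sigma)}{(I+L\Sigma)^T}{-\frac12I}
\mat{2\Sigma^{-1}}{-\Sigma^{-1}}{-\Sigma^{-1}}{\Sigma^{-1}}.
\]
The second factor is $\tilde\Sigma^{-1}$. So $\tilde L\tilde\Sigma+\tilde\Sigma\tilde L^T=-I$, which means that every node has its own independent unit noise. The $n\times n$ blocks of $L$, $\Theta$ and $\Theta^{-1}$ are banded and bounded. The degrees and the coefficients of the network are therefore bounded independently of $n$. The upper left block of $\tilde L$ is $L$, so $A$ and $B$ still have just one direct link. Formula (\ref{eq:bulk}) also holds within a parental system \cite{Liang2021}, and the bulk flows are unchanged.

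Write $X=(x,y)$, and let $\Pi X$ be any linear proxies. Keep all of $z$ in the regression, as the estimator of \cite{Liang2021} prescribes. After regression on $z$, the residual of $\Pi X$ is $\Pi(X-z/2)$. Its covariance is $\frac12\Pi\Sigma\Pi^T$, and the covariance of the drift of $\Pi X$ with it is $\frac12\Pi L\Sigma\Pi^T$. The fitted coefficients among the proxies are thus $\Pi L\Sigma\Pi^T(\Pi\Sigma\Pi^T)^{-1}$, just as for the isolated chains. So are the flows between the proxies.

\begin{theorem}\label{thm:parent}
There is a stable linear network of $4n$ nodes, with independent unit noises and with degrees and coefficients bounded independently of $n$, that has the following property. Two of its subsystems, each of $n$ nodes, are joined by a single direct link and satisfy (\ref{eq:chainT}). All $k$ linear proxies of them satisfy (\ref{eq:balance}) when the other $2n$ nodes are included in the regression.
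\end{theorem}

\section{Summary}\label{sect:summary}

We have asked how well the bulk information flow between two subsystems can be reproduced by proxies. Consider stationary linear networks made of two subsystems, with $q$ links, bandwidth $W$, and noise correlation $\delta$, under the regularity bounds (iv) with $\Lambda\ge\Lambda_0$. The worst-case error of the best $k$ linear proxies is
\[
\mathcal E_k=qW\log\Big(1+\frac{\delta^2}{1-\delta^2}\Big)+O(k^{-1/5}),
\]
and it never falls below the first term. For $\delta=0$, the leading canonical pairs already give an error of $O(1/k)$, whatever the size of the network.

Two chains with a single weak link show that recovering a given fraction of the flow can require essentially that fraction of all the degrees of freedom. A suitable parental system produces the same effect with independent noises. The failure observed in \cite{Liang2021} is thus not peculiar to averages and PCs. In these networks no low-dimensional linear proxies can replace the bulk formula.

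The lower bounds concern the worst case, and the error in both flows together; by (\ref{eq:TU}), one flow alone can be matched with $q$ proxies in a network of class $\mathcal C$. Proxies built from time-lagged values are not covered, and for polynomial proxies we have only the two-network bound of Theorem~\ref{thm:lower}. The proxies behind the upper bound of Theorem~\ref{thm:main} use the true model, and serve to show that the constant is exact. We do not claim that the exponent $1/5$ is optimal. Whether the agreement with Shannon's formula reflects a coding theorem is left open.

\end{document}
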